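# A Brownian limit of optimal occupational measures in a singularly perturbed control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend Veliov's singularly perturbed optimal control problem from two fast variables to $n$, and solve it asymptotically for large $n$. The optimal limit occupational measures converge to the distribution of an explicit Brownian martingale, the value grows as a constant multiple of $\sqrt{\log n}$, and an asymptotically optimal periodic bang-bang control needs at least $n^{1-o(1)}$ switches per period. The variational limit of these deterministic problems is a stochastic control problem.

**Keywords:** singular perturbations, optimal control, limit occupational measures, martingales, maximal variation

## 1. Introduction

This paper determines the asymptotic form, for small $\varepsilon$ and large $n$, of the solutions to the problem

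$$\begin{aligned}&\text{maximize}\quad \int_0^1\sum_{k=1}^{n-1}|ky_k(t)-(k+1)y_{k+1}(t)|\,dt\\ &\text{subject to}\quad \varepsilon\frac{dy_k}{dt}=-ky_k+u,\qquad k=1,\dots,n,\end{aligned}\tag{1.1}$$

where one control $u\in[-1,1]$ drives all the equations. For $n=2$ this is an example of Veliov (1996). Artstein (2002) showed that it has an optimal limit occupational measure carried by an eye shaped periodic orbit, with two switches per period.

We ask what becomes of the eye when the list of equations is continued. Draw the polygon through the points $(\log k/\log n,\ ky_k)$. Under an optimal limit occupational measure it is a random function on $[0,1]$. We prove that as $n\to\infty$ it converges in distribution to

$$X^*_\tau=2\Phi\Big(\frac{B_\tau}{\sqrt{1-\tau}}\Big)-1\quad(\tau<1),\qquad X_1^*=\operatorname{sign}B_1,\tag{1.2}$$

where $B$ is a Brownian motion and $\Phi$ is the standard normal distribution function. The limit as $\varepsilon\to0$ of the value is $\kappa\sqrt{\log n}+O((\log n)^{1/6})$. We characterize $\kappa$ by an auxiliary problem and show that $0.47<\kappa<0.57$, but we have no closed form for it. The best periodic bang-bang controls with $n^\alpha$ switches per period, $0<\alpha\le1$, gain asymptotically the fraction $\sqrt\alpha$ of the value. Signs of lacunary sums gain a fraction arbitrarily close to 1.

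With $x_k=ky_k$, problem (1.1) belongs to the class

$$\begin{aligned}&\text{maximize}\quad \int_0^1\sum_{k=1}^{n-1}|x_{k+1}(t)-x_k(t)|\,dt\\ &\text{subject to}\quad \varepsilon\frac{dx_k}{dt}=\lambda_k(u-x_k),\qquad |u|\le1,\end{aligned}\tag{1.3}$$

with rates $0<\lambda_1<\dots<\lambda_n$. Our only assumption on the rates is that $\sum_k(\lambda_{k+1}-\lambda_k)/(\lambda_{k+1}+\lambda_k)$ tends to infinity with $n$. After normalization, the variational limit of (1.3) is then

$$\begin{aligned}&\text{maximize}\quad E\int_0^1a_\tau\,d\tau\\ &\text{subject to}\quad dX_\tau=a_\tau\,dB_\tau,\qquad |X_\tau|\le1,\end{aligned}\tag{1.4}$$

whose solution is (1.2). The time $\tau$ of the limit problem is a rescaled index of the coordinates.

Setting $\varepsilon=0$ in (1.3) gives the value zero, so order reduction fails for every $n$. The planar theory of periodic optimality, see Artstein and Bright (2010), covers only $n=2$. The multiscale averaging of Gaitsgory and Nguyen (2002) treats a fixed number of time scales whose ratios tend to infinity. In (1.1) the number of scales grows, and consecutive ratios tend to 1. Square function estimates for ergodic averages, in the spirit of Jones et al. (1998), lead to upper bounds of the right order, but identify neither the asymptotic value nor the maximizers.

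The closest results concern martingales. Mertens and Zamir (1977) proved that the maximum of $\sum_{k<n}E|x_{k+1}-x_k|$ over martingales in $[-1,1]$ is asymptotic to $\sqrt{2n/\pi}$. De Meyer (1998, 2010) explained this by a duality argument, which we borrow, and identified Brownian limits of the maximizers, among them (1.2). Problem (1.4) with prescribed marginals is studied by Backhoff-Veraguas et al. (2020). These results do not apply to (1.3), since no limit occupational measure with a positive payoff is the distribution of a martingale (Remark 2.1). The idea of treating a sum over scales as an approximate martingale comes from Makarov's theory of Bloch functions. Ivrii (2019) proved that certain Bloch functions of extremal variance are asymptotically Gaussian, and the last claim of Proposition 2.2 is an analogue of his theorem.

Section 2 treats (1.3) and its variational limit. Section 3 is concerned with (1.1).

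## 2. The general case

We work on the fast scale $s=t/\varepsilon$, and denote differentiation in $s$ by a prime or by $D$. Write $c(x)=\sum_k|x_{k+1}-x_k|$, and let $\operatorname{val}(\varepsilon,x^0)$ be the value of (1.3) with initial state $x^0$.

The occupational measure of a trajectory on $[0,T]$ is the distribution of $x(s)$ when $s$ is uniform in $[0,T]$. A *limit occupational measure* is a weak limit of such measures, along uniformly bounded trajectories with $T\to\infty$. It is *optimal* if it maximizes $\int c\,d\mu$. The letter $C$ denotes absolute constants. The standard facts on martingales that we use can be found in Kallenberg (2002).

CONVENTION 2.1 *A process is a bounded measurable function $f$ on a probability space with a measurable measure preserving flow $T_s$. Its paths are the functions $f(s)=f(T_s\omega)$. The space is not fixed, and suprema over processes run over all such spaces. A periodic function is regarded as a process by giving it a uniformly distributed phase.*

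Independent processes are obtained from product flows. If the paths of $f$ have a common Lipschitz constant, then $Ef'=0$, so we may integrate by parts under the expectation.

The bounded solution of $x_k'=\lambda_k(u-x_k)$ is

$$x_k=R_ku,\qquad (R_ku)(s)=\int_0^\infty\lambda_ke^{-\lambda_kr}u(s-r)\,dr.$$

The adjoint $R_k^*$ is obtained by replacing $s-r$ with $s+r$.

PROPOSITION 2.1 *The limit occupational measures are the weak limits of distributions of $(R_1u,\dots,R_nu)$ with $u$ periodic and $|u|\le1$. For every initial state,*

$$\lim_{\varepsilon\to0}\operatorname{val}(\varepsilon,x^0)=\max_\mu\int c\,d\mu=\sup_{|u|\le1}Ec(R_1u,\dots,R_nu),\tag{2.1}$$

*where $\mu$ runs over limit occupational measures and $u$ over processes. The same holds with any continuous payoff in place of $c$.*

Proof. Two solutions with the same control approach each other exponentially. Hence, for large $T$, the occupational measure of a trajectory on $[0,T]$ is close to that of the periodic solution obtained by repeating its control. Periodic solutions generate limit occupational measures, and the latter form a compact set. This proves the first claim and the first equality, and shows that the maximum does not exceed the supremum. Conversely, given a process $u$, some path has an average payoff on $[0,T]$ at least equal to the expectation. Using that path as a control gives the reverse inequality. ∎

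Denote the number (2.1) by $V$. Put

$$G_k=R_{k+1}-R_k,\qquad \theta_k=\frac{\lambda_{k+1}-\lambda_k}{\lambda_{k+1}+\lambda_k}.$$

Throughout, $v_1,\dots,v_{n-1}$ are processes with $|v_k|\le1$. For $1\le j\le l\le n$ define

$$\Theta_{jl}=\sum_{j\le k<l}\theta_k,\qquad w_{jl}=\sum_{j\le k<l}G_k^*v_k,\qquad \sigma_{jl}=\sup_v\,(Ew_{jl}^2)^{1/2}.$$

We omit the subscripts when $j=1$ and $l=n$. Since $E[uw_{jl}]=\sum_{j\le k<l}E[v_kG_ku]$, maximizing in either order gives

$$V=\sup_vE|w|,\qquad \sigma_{jl}=\sup_{Eu^2\le1}\ \sum_{j\le k<l}E|G_ku|.\tag{2.2}$$

Thus $\sigma$ is the value obtained when the amplitude constraint on $u$ is relaxed to a mean square constraint. It is the normalization we shall use.

LEMMA 2.1 (i) *We have $|w_{jl}|\le4\Theta_{jl}$ and $|w_{jl}'|\le4\lambda_l$. Also, $w_{jl}=p_{jl}'$ for a process with $|p_{jl}|\le1/\lambda_j$.*

(ii) *If a function $f$ with $|f|\le1$ vanishes on an interval $J$, then*
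$$\int_J\sum_{j\le k<l}|G_kf|\,ds\le\frac3{\lambda_j}.$$
*The same holds for $G_k^*$.*

Proof. From $R_k=\lambda_k(D+\lambda_k)^{-1}$ we get

$$\begin{aligned}G_k&=(\lambda_k^{-1}-\lambda_{k+1}^{-1})DR_kR_{k+1}=(1-\lambda_k/\lambda_{k+1})(I-R_k)R_{k+1},\\ DG_k&=(\lambda_{k+1}-\lambda_k)(I-R_k)(I-R_{k+1}).\end{aligned}\tag{2.3}$$

Each $R_k$ is a contraction in the sup norm, and $1-\lambda_k/\lambda_{k+1}\le2\theta_k$. Reversing time and summing gives (i).

The kernel of $G_k$ is $g_k(r)=\int_{\lambda_k}^{\lambda_{k+1}}(1-\lambda r)e^{-\lambda r}d\lambda$. If $J=[a,b]$, then $|G_kf(s)|\le\int_{s-a}^\infty|g_k|$ on $J$. The integral in (ii) is therefore at most

$$\sum_{j\le k<l}\int_0^\infty r|g_k(r)|\,dr\le\int_{\lambda_j}^\infty\!\int_0^\infty r(1+\lambda r)e^{-\lambda r}\,dr\,d\lambda=\frac3{\lambda_j}.\qquad∎$$

LEMMA 2.2 *For $i\le j\le l$,*

$$\sigma_{ij}^2+\sigma_{jl}^2\le\sigma_{il}^2\le\sigma_{ij}^2+\sigma_{jl}^2+8,\tag{2.4}$$

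$$\tfrac18(\Theta_{jl}-1)\le\sigma_{jl}^2\le\Theta_{jl},\tag{2.5}$$

$$Ew_{jl}^4\le C(1+\Theta_{jl})^2.\tag{2.6}$$

Proof. The processes $w_{ij}$ and $w_{jl}$ have mean zero and may be chosen independent. This gives the first inequality in (2.4). The second follows from $|E[w_{ij}w_{jl}]|=|E[w_{ij}'p_{jl}]|\le4$.

Let $u$ be any process and $z=R_kR_{k+1}u$. Then $R_{k+1}u=z+z'/\lambda_k$, $R_ku=z+z'/\lambda_{k+1}$ and $E[zz']=0$. Hence

$$E(G_ku)^2=\theta_k\big(E(R_{k+1}u)^2-E(R_ku)^2\big).\tag{2.7}$$

The differences on the right telescope. The upper bound in (2.5) now follows from (2.2) and the Cauchy–Schwarz inequality.

For the lower bound, suppose first that $\Theta_{jl}\ge1$, and take $v_k=\cos(\sqrt{\lambda_j\lambda_l}\,s)$ for all $k$. Then $w_{jl}$ is a sinusoid of amplitude

$$\frac{\lambda_l-\lambda_j}{\lambda_l+\lambda_j}=\tanh\Big(\sum_{j\le k<l}\operatorname{artanh}\theta_k\Big)\ge\tanh1,$$

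so $\sigma_{jl}^2>1/4$. In general, cut the range of indices into consecutive segments whose sums of $\theta_k$ lie in $[1,2)$, and a remainder with sum below 1. There are at least $(\Theta_{jl}-1)/2$ full segments, and (2.4) applies.

For (2.6), add these at most $1+\Theta_{jl}$ pieces one at a time, in increasing order. Let $\xi$ be a partial sum and $\eta$ the next term, so that $E\xi^2\le\Theta_{jl}$ and $|\eta|\le8$. Integration by parts and Lemma 2.1(i) give $|E[\xi^3\eta]|\le12E\xi^2$. Hence $E(\xi+\eta)^4-E\xi^4\le C(1+\Theta_{jl})$, and summation completes the proof. ∎

REMARK 2.1 *By* (2.7)*, every limit occupational measure satisfies $E(x_{k+1}-x_k)^2=\theta_k(Ex_{k+1}^2-Ex_k^2)$. A martingale satisfies this with $1$ in place of $\theta_k$. The two relations hold together only if $x_1=\dots=x_n$.*

The next lemma serves as a bound on conditional variances.

LEMMA 2.3 *If $\chi\ge0$ is a process whose paths have Lipschitz constant $K$, then*

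$$E[\chi\,(w_{jl}^2-\sigma_{jl}^2)]\le24K\Theta_{jl}/\lambda_j.$$

Proof. Fix a path and an interval $J=[a,b]$, and let $\tilde w=\sum_{j\le k<l}G_k^*(v_k1_J)$. Tile the line with translates of the restriction of $(v_k)_k$ to $J$, multiply the tiles by independent symmetric signs, and choose the phase uniformly. For the resulting processes the mean square of $\sum G_k^*v_k$ is $(b-a)^{-1}\int_{\mathbb R}\tilde w^2$. Therefore

$$\int_{\mathbb R}\tilde w^2\,ds\le\sigma_{jl}^2(b-a).$$

Since $w_{jl}^2\le\tilde w^2+2|w_{jl}|\,|w_{jl}-\tilde w|$, Lemma 2.1 gives

$$\int_a^b(w_{jl}^2-\sigma_{jl}^2)\,ds\le24\Theta_{jl}/\lambda_j.$$

Let $Q(b)$ be the supremum of the left side over $a\le b$. Then $Q$ is a process with Lipschitz paths, $0\le Q\le24\Theta_{jl}/\lambda_j$, and $Q'\ge w_{jl}^2-\sigma_{jl}^2$. The claim follows from $E[\chi Q']=-E[\chi'Q]$. ∎

THEOREM 2.1 *For every $n$ and every choice of the rates,*

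$$\big|V-\sqrt{2/\pi}\;\sigma\big|\le C(1+\Theta)^{1/6}.$$

Proof. Since $V\le\sigma\le\sqrt\Theta$, we may assume $\Theta\ge3$. We use Lindeberg's method on segments of growing length.

Starting from $k_0=n$, let $k_m$ be the largest index with $\Theta_{k_mk_{m-1}}\ge2\sqrt m$, or 1 if there is none. Stop at $k_N=1$. Then $\Theta_{k_mk_{m-1}}\le3\sqrt m$ and $N\le C\Theta^{2/3}$. Put

$$\xi_m=w_{1k_m},\qquad\eta_m=w_{k_mk_{m-1}},\qquad d_m=\sigma_{k_mk_{m-1}}^2,\qquad t_m=d_1+\dots+d_m.$$

Thus $\xi_0=w$, $\xi_{m-1}=\xi_m+\eta_m$ and $\xi_N=0$.

Let $F_t(\xi)=E|\xi+\sqrt t\,Z|$ with $Z$ standard normal. For $2\le m\le N$, (2.5) gives $t_{m-1}\ge m^{3/2}/C$. The derivatives of $f=F_{t_{m-1}}$ therefore satisfy

$$0\le f_{\xi\xi}\le Cm^{-3/4},\qquad |f_{\xi\xi\xi}|\le Cm^{-3/2}.$$

Integration by parts gives $|E[f_\xi(\xi_m)\eta_m]|\le4\sup f_{\xi\xi}$. By (2.5) and (2.6), both $E|\eta_m|^3$ and $d_m^{3/2}$ are at most $Cm^{3/4}$. Expanding $f(\xi_m+\eta_m)$ and $f(\xi_m+\sqrt{d_m}Z)$, with $Z$ independent of $\xi_m$, we obtain

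$$EF_{t_{m-1}}(\xi_{m-1})-EF_{t_m}(\xi_m)=\tfrac12E\big[f_{\xi\xi}(\xi_m)(\eta_m^2-d_m)\big]+O(m^{-3/4}).\tag{2.8}$$

For $m=1$ the left side is $O(1)$.

By Lemma 2.3 with $K=C\lambda_{k_m}m^{-3/2}$, the expectation on the right of (2.8) is at most $C/m$. Summing over $m$ gives, for every $v$,

$$E|w|\le\sqrt{2t_N/\pi}+CN^{1/4}.$$

Next choose the $v_k$ of different segments independent, with $E\eta_m^2\ge d_m-1$. The same expectation is then at least $-Cm^{-3/4}$, and so

$$E|w|\ge\sqrt{2t_N/\pi}-CN^{1/4}.$$

Finally, (2.4) and (2.5) give $0\le\sigma-\sqrt{t_N}\le8N/\sigma\le C\Theta^{1/6}$. The theorem follows from (2.2). ∎

REMARK 2.2 *For all rates, $V\le\sqrt{2n/\pi}+Cn^{1/6}$, since $\Theta<n$. If the rates are taken from one sequence with $\lambda_{k+1}/\lambda_k\to\infty$, a square wave of period $(\lambda_k\lambda_{k+1})^{-1/2}$ shows that $\sigma_{k,k+1}\to1$. Then $V\sim\sqrt{2n/\pi}$, which is the value of Mertens and Zamir.*

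We turn to the variational limit. Consider a sequence of problems (1.3) with $n\to\infty$, where the rates may depend on $n$. For the rest of the section we assume the following.

HYPOTHESIS 2.1 $\Theta\to\infty$. *Equivalently, by* (2.5), $\sigma\to\infty$.

DEFINITION 2.1 *A clock is a choice, for each $n$, of numbers $0=\tau_1<\dots<\tau_n=1$ such that $\max_k|\tau_k-\sigma_{1k}^2/\sigma^2|\to0$. The profile of a state $x$ is the polygon through the points $(\tau_k,x_k)$.*

By (2.4), the numbers $\sigma_{1k}^2/\sigma^2$ themselves form a clock, with steps at most $9/\sigma^2$. Fix any clock, let $k(\tau)$ be the largest $k$ with $\tau_k\le\tau$, and set

$$X^n_\tau=x_{k(\tau)},\qquad W^n_\tau=w_{1k(\tau)}/\sigma.$$

From (2.4), (2.5) and $\lambda_l/\lambda_j\ge e^{2\Theta_{jl}}$ we get, for $\rho<\tau$,

$$\sigma_{k(\rho)k(\tau)}^2/\sigma^2\to\tau-\rho,\qquad \lambda_{k(\rho)}/\lambda_{k(\tau)}\to0.\tag{2.9}$$

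PROPOSITION 2.2 *Let $A$ be a countable dense subset of $[0,1]$ containing $0$ and $1$. For each $n$ let $u$ and the $v_k$ be processes bounded by $1$ on a common space, and let $x_k=R_ku$. Then every subsequence has a further subsequence along which $(u,X^n|_A,W^n|_A)$ converges in distribution, say to $(U,X,M)$. On an extension of the limit space there are a filtration $(\mathcal G_\tau)$ and a $(\mathcal G_\tau)$-Brownian motion $B$ such that*

$$X_\tau=E[U\mid\mathcal G_\tau]\quad(\tau\in A),\qquad \lim E[uw]/\sigma=E[UB_1].\tag{2.10}$$

*If $Ew^2/\sigma^2\to1$, then $M=B$ on $A$.*

Proof. By (2.5), (2.6) and (2.9),

$$\limsup E|W^n_\tau-W^n_\rho|^4\le C(\tau-\rho)^2.$$

This provides the subsequence and the uniform integrability needed below. By Kolmogorov's criterion, $M$ extends continuously to $[0,1]$, with $M_0=0$. Let $\mathcal F_\tau$ be generated by the null sets and by $X_\rho,M_\rho$ for $\rho\in A$, $\rho\le\tau$.

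Take $\rho_1<\dots<\rho_p=\rho$ in $A$, put $j=k(\rho)$, and let

$$\chi=f(X^n_{\rho_1},W^n_{\rho_1},\dots,X^n_{\rho_p},W^n_{\rho_p})$$

with $f\ge0$ smooth and compactly supported. The derivative in $s$ of the argument $X^n_\rho$ is $\lambda_j(u-x_j)$. The derivatives of all other arguments are uniformly $o(\lambda_j)$, by (2.9) and Lemma 2.1(i). In particular $\chi'=O(\lambda_j)$. We draw three conclusions.

First, replace $f$ by its primitive in the variable $X^n_\rho$. The derivative in $s$ of the resulting process has mean zero, so $E[\chi(u-x_j)]\to0$. Hence $X_\rho=E[U\mid\mathcal F_\rho]$.

Second, for $\tau>\rho$, integration by parts gives $E[\chi(W^n_\tau-W^n_\rho)]=O(1/\sigma)$. Hence $M$ is an $(\mathcal F_\tau)$-martingale.

Third, for $\rho<\tau<\tau'$ in $A$, Lemma 2.3, (2.5) and (2.9) give

$$E[\chi(W^n_{\tau'}-W^n_\tau)^2]\le(\tau'-\tau)E\chi+o(1).$$

Passing to the limit and then letting $\tau\downarrow\rho$, we find that $M_\tau^2-\tau$ is a supermartingale.

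Consequently $\langle M\rangle_\tau-\tau$ is a continuous supermartingale of finite variation, and so is nonincreasing. Thus $d\langle M\rangle_\tau=\beta_\tau d\tau$ with $0\le\beta\le1$. Take a Brownian motion $\tilde B$ independent of $(U,X,M)$, adjoin its past to $\mathcal F_\tau$ to form $\mathcal G_\tau$, and put

$$B_\tau=M_\tau+\int_0^\tau\sqrt{1-\beta}\;d\tilde B.$$

By Lévy's theorem $B$ is a $(\mathcal G_\tau)$-Brownian motion. The independence of $\tilde B$ gives $E[U\mid\mathcal G_\tau]=X_\tau$ and $E[UB_1]=E[UM_1]$, which proves (2.10). If $EM_1^2=1$, then $\beta=1$ almost everywhere, and $B=M$. ∎

In (1.4) we let $X_0$ be a free constant, and $a$ be square integrable and progressively measurable for the filtration $(\mathcal B_\tau)$ of $B$. By the martingale representation theorem, the admissible trajectories are $X_\tau=E[U\mid\mathcal B_\tau]$, where $U$ is $\mathcal B_1$-measurable and $|U|\le1$. The payoff of such a trajectory is $E[UB_1]$.

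The passage to (1.4) remains valid when another payoff is added. Fix $0=\rho_1<\dots<\rho_p=1$ and a continuous function $\psi$, and write $\Psi(X)=\psi(X_{\rho_1},\dots,X_{\rho_p})$. Let $V^\Psi$ be the limit value (2.1) for the payoff $c(x)+\sigma\Psi(X^n)$.

THEOREM 2.2 *Under Hypothesis* 2.1,

$$\lim_{n\to\infty}\frac{V^\Psi}{\sigma}=\sup E\Big[\int_0^1a_\tau\,d\tau+\Psi(X)\Big],\tag{2.11}$$

*where the supremum is over the admissible trajectories of* (1.4).

Proof. The payoff on the right is continuous in $U$ for the $L^2$ norm. For the lower bound it therefore suffices to consider $U=h(B)$, where $h$ is a continuous function of finitely many values of $B$ and $|h|\le1$. Let $A$ contain the times involved in $h$ and $\Psi$. Choose $v$ with $Ew^2\ge\sigma^2-1$, and use the control

$$u=h(W^n).$$

In any limit given by Proposition 2.2 we have $M=B$, hence $U=h(B)$. The increments of $B$ after $\tau$ are independent of $\mathcal G_\tau$, so $X_\tau=E[h(B)\mid\mathcal B_\tau]$. Since $Ec(x)\ge E[uw]$, the lower bound follows from (2.10).

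For the upper bound choose $u$ with payoff at least $V^\Psi-1$, and let $v_k=\operatorname{sign}G_ku$, so that $Ec(x)=E[uw]$. By Proposition 2.2, every cluster point of $V^\Psi/\sigma$ has the form $E[X_1B_1+\Psi(X)]$, where $X$ is a $(\mathcal G_\tau)$-martingale in $[-1,1]$. It remains to reproduce this payoff in a Brownian filtration.

Put $\Delta_i=B_{\rho_i}-B_{\rho_{i-1}}$ and $Y_i=(X_0,\Delta_2,X_{\rho_2},\dots,\Delta_i,X_{\rho_i})$. Then $\Delta_i$ is independent of $Y_{i-1}$, and $E[X_{\rho_i}\mid Y_{i-1}]=X_{\rho_{i-1}}$. Choose measurable functions $h_i$ such that, for $\zeta$ uniform, $h_i(y,\delta,\zeta)$ has the conditional distribution of $X_{\rho_i}$ given $Y_{i-1}=y$ and $\Delta_i=\delta$.

Take a new Brownian motion and an independent copy of $X_0$. Let $\zeta_i$ be a uniform variable determined by the Brownian bridge over $[\rho_{i-1},\rho_i]$. It is independent of the increment over that interval and of the past. Define recursively $X_{\rho_i}=h_i(Y_{i-1},\Delta_i,\zeta_i)$. The new $Y_p$ has the same distribution as the old one. For almost every value of $X_0$, the new sequence $X_{\rho_i}$ is a martingale in $[-1,1]$ for the Brownian filtration. So the cluster point is an average of payoffs of admissible trajectories. ∎

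To obtain convergence of whole profiles we need an analogue of Doob's inequality.

LEMMA 2.4 *If $u$ is a process and $x_k=R_ku$, then for $j<l$,*

$$E\max_{j\le k\le l}|x_k-x_j|^4\le C\,E|x_l-x_j|^4.$$

Proof. Since $R_k-R_j=(\lambda_k-\lambda_j)D(D+\lambda_j)^{-1}(D+\lambda_k)^{-1}$, we have

$$x_k-x_j=\frac{1-\lambda_j/\lambda_k}{1-\lambda_j/\lambda_l}\Big(\frac{\lambda_k}{\lambda_l}I+\Big(1-\frac{\lambda_k}{\lambda_l}\Big)R_k\Big)(x_l-x_j).$$

The fraction in front lies in $[0,1]$, and $R_k$ is a mixture of averages over intervals $[s-T,s]$. Hence

$$|x_k-x_j|(s)\le\sup_{T>0}\frac1T\int_{s-T}^s|x_l-x_j|\,dr.$$

By the dominated ergodic theorem (see Krengel, 1985), this maximal operator is bounded in $L^4$ by an absolute constant. ∎

THEOREM 2.3 *Assume Hypothesis* 2.1*, and let $\mu_n$ be limit occupational measures with $\int c\,d\mu_n/V\to1$. Then the distribution of the profile under $\mu_n$ converges weakly, on $C[0,1]$, to that of $X^*$ in* (1.2).

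Proof. By Proposition 2.1 we may assume that $\mu_n$ is the distribution of $(R_ku)_k$ for a process $u$. Apply Proposition 2.2 with $v_k=\operatorname{sign}G_ku$ and with $A$ the rationals of $[0,1]$. By Theorem 2.1,

$$E[UB_1]=\sqrt{2/\pi}=E|B_1|.$$

Thus $U=\operatorname{sign}B_1$, and $X_\tau=E[\operatorname{sign}B_1\mid\mathcal G_\tau]=X^*_\tau$. The distribution of this limit does not depend on the subsequence.

Fix an integer $N$. The polygon through the points $(i/N,X^n_{i/N})$ converges in distribution to the corresponding polygon of $X^*$. For large $n$ its distance from the profile is at most $3\delta_{n,N}$, where

$$\delta_{n,N}=\max_{0\le i<N}\ \max_{k(i/N)\le k\le k((i+1)/N)}|x_k-x_{k(i/N)}|.$$

By Lemma 2.4,

$$\limsup_{n\to\infty}E\delta_{n,N}^4\le C\sum_iE|X^*_{(i+1)/N}-X^*_{i/N}|^4.$$

The last sum tends to zero as $N\to\infty$. Indeed, the diffusion coefficient of $X^*$ is bounded on $[0,1-\eta]$, so the increments within that interval contribute $O(1/N)$. For $N>1/\eta$ the others contribute at most $4E(X_1^*-X^*_{1-2\eta})^2$, which is small with $\eta$. Since $X^*$ is continuous, the theorem follows. ∎

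## 3. Solving (1.1) for large $n$

From now on $\lambda_k=k$. We write $V_n$ for the limit value of (1.1), with $V_1=0$. To find the normalization and the clock, we let the rate vary continuously. For $\lambda>0$ put

$$R_\lambda=\lambda(D+\lambda)^{-1},\qquad H_\lambda=\frac{\partial R_\lambda}{\partial\lambda}=D(D+\lambda)^{-2},$$

and define

$$P_{\alpha,\beta}(u)=\int_\alpha^\beta E|H_\lambda u|\,d\lambda,\qquad\Gamma(L)=\sup_{Eu^2\le1}P_{1,e^L}(u).$$

A change of the time unit shows that the supremum of $P_{\alpha,\beta}$, over $Eu^2\le1$ or over $|u|\le1$, depends only on $\beta/\alpha$.

The transfer functions show that the $L^2$ operator norms of $H_\lambda$ and $\partial H_\lambda/\partial\lambda$ are at most $1/(2\lambda)$ and $\lambda^{-2}$. The first bound makes $\Gamma$ continuous. Since $G_k=\int_k^{k+1}H_\lambda\,d\lambda$, the second gives, for integers $j\le l$ and $Eu^2\le1$,

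$$0\le P_{j,l}(u)-\sum_{j\le k<l}E|G_ku|\le\sum_{k\ge j}k^{-2}\le\frac2j.\tag{3.1}$$

LEMMA 3.1 *There is a constant $\gamma$ such that for all $L>0$ and all $n$,*

$$\gamma^2L-8\le\Gamma(L)^2\le\gamma^2L,\qquad\big|\sigma_{1n}-\gamma\sqrt{\log n}\big|\le5.\tag{3.2}$$

*The number $\kappa=\sqrt{2/\pi}\,\gamma$ satisfies*

$$0.47<\frac4{\pi^2}\arctan\sinh\frac\pi2\le\kappa\le\frac1{\sqrt\pi}<0.57.\tag{3.3}$$

Proof. By (2.2) and (3.1), $|\sigma_{jl}-\Gamma(\log(l/j))|\le2/j$. Apply (2.4) to the indices $j$, $\lfloor je^L\rfloor$, $\lfloor je^{L+L'}\rfloor$, and let $j\to\infty$. We find that $\Gamma^2$ is superadditive and $\Gamma^2+8$ is subadditive. Fekete's lemma gives the first part of (3.2). The second follows from the comparison above with $j=1$.

As $\sigma^2\le\Theta\le\frac12\log n$, we have $\gamma^2\le\frac12$. For the lower bound take $f(s)=\sqrt2\cos\omega s$ with $\omega=e^{L/2}$. Then

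$$P_{1,e^L}(f)=\frac{2\sqrt2}\pi\int_1^{e^L}\frac{\omega\,d\lambda}{\omega^2+\lambda^2}=\frac{2\sqrt2}\pi\arctan\sinh\frac L2.\tag{3.4}$$

This is at most $\gamma\sqrt L$, and $L=\pi$ gives (3.3). ∎

THEOREM 3.1 *The limit value of* (1.1) *is*

$$V_n=\kappa\sqrt{\log n}+O\big((\log n)^{1/6}\big).$$

*Let $\mu_n$ be optimal limit occupational measures of* (1.1)*, or any limit occupational measures with payoff $(1-o(1))V_n$. Under $\mu_n$, the polygon through the points $(\log k/\log n,\ ky_k)$ converges in distribution, in $C[0,1]$, to $X^*$. In particular, for $k=\lfloor\sqrt n\rfloor$ the distribution of $ky_k$ tends to the uniform distribution on $[-1,1]$.*

Proof. By (3.2), Hypothesis 2.1 holds and $\tau_k=\log k/\log n$ is a clock. Apply Theorems 2.1 and 2.3. The last claim holds because $X^*_{1/2}=2\Phi(Z)-1$ with $Z$ standard normal. ∎

We next determine what can be gained with a limited number of switches. Let $V_{n,m}$ be the supremum of the average payoff in (1.1) over periodic controls with values $\pm1$ and at most $2m$ switches per period. The period is free. The eye shaped orbits correspond to $m=1$.

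THEOREM 3.2 *For all $n$ and $m$,*

$$|V_{n,m}-V_{\min(m,n)}|\le11.$$

*Consequently, if $\log m/\log n\to\alpha\in[0,1]$, then $V_{n,m}/V_n\to\sqrt\alpha$.*

Proof. For $m>n$ we have $V_{n,n}\le V_{n,m}\le V_n$, so it suffices to treat $m\le n$.

Let $u$ have period $T$ and at most $2m$ switches per period. Write $u-Eu=p'$ with $p$ periodic and $|p|\le T$. Then

$$H_\lambda u=(I-R_\lambda)^2p=\lambda^{-2}R_\lambda^2u',$$

where $u'$ is a measure of total variation at most $4m$ per period. Therefore

$$E|H_\lambda u|\le\min\Big(4T,\ \frac{4m}{T\lambda^2}\Big).$$

The ranges $\lambda<1/T$ and $\lambda>m/T$ contribute at most 4 each to $P_{0,\infty}(u)$. By scaling and (3.1), $P_{1/T,\,m/T}(u)\le V_m+2$. Hence $V_{n,m}\le V_m+10$.

Conversely, by (2.1) there is a function $u$ on the line, with $|u|\le1$, such that

$$\int_0^1\sum_{k<m}|G_ku|\,ds\ge V_m-1.$$

Replace it by the periodic extension of its restriction to $[0,1]$. By Lemma 2.1(ii) the loss is at most 6. Then, on each interval $[i/m,(i+1)/m]$, replace it by a control equal first to $1$ and then to $-1$, with the same integral. The change has a periodic primitive bounded by $1/m$. By (2.3), each $G_ku$ changes by at most $4/m$. The new control has at most $2m$ switches per period, so $V_{n,m}\ge V_m-11$.

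The last claim follows from Theorem 3.1. ∎

Thus two switches per period yield a bounded payoff, whatever the dimension. Near optimal controls can nevertheless be built from a single periodic function that does not depend on $n$. In the slow time they are applied as $u(t)=u_n(t/\varepsilon)$.

THEOREM 3.3 *Let $q=e^L>1$ be transcendental, and let $f$ be a real periodic trigonometric polynomial with mean $0$ and mean square $1$. Put*

$$u_n(s)=\operatorname{sign}\sum_{i=0}^{N-1}f(q^is),\qquad N=\Big\lfloor\frac{\log n}L\Big\rfloor.$$

*The long run average payoff $J_n$ of $u_n$ exists, and*

$$\liminf_{n\to\infty}\frac{J_n}{\sqrt{\log n}}\ge\sqrt{\frac2{\pi L}}\;P_{1,q}(f).\tag{3.5}$$

*For every $\delta>0$, the number $q$ and the function $f$ can be chosen so that $J_n\ge(1-\delta)V_n$ for all large $n$.*

Proof. Give the functions $f_i(s)=f(q^is)$ independent uniform phases. This defines a linear flow on the $N$-dimensional torus, which is minimal and uniquely ergodic because $q$ is transcendental. Along every orbit $\sum f_i$ is a nonzero analytic function, so its zeros form a null set. By dominated convergence, each $R_ku_n$ is continuous on the torus. Hence $J_n$ exists and equals $\sum_kE|G_ku_n|$.

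Define

$$z_i=\int_{q^i}^{q^{i+1}}H_\lambda^*(\operatorname{sign}H_\lambda f_i)\,d\lambda.$$

By scaling, the pairs $(f_i,z_i)$ are independent and identically distributed. They are bounded and centered, and $E[f_iz_i]=P_{1,q}(f)$. By (3.1),

$$J_n\ge P_{1,q^N}(u_n)-2\ge E\Big[\operatorname{sign}\Big(\sum_if_i\Big)\sum_iz_i\Big]-2.$$

By the two-dimensional central limit theorem and uniform integrability, the last expectation divided by $\sqrt N$ tends to $\sqrt{2/\pi}\,P_{1,q}(f)$. This proves (3.5).

For the last claim take a large integer $L$, so that $\Gamma(L)/\sqrt L$ is close to $\gamma$. By homogeneity,

$$\tfrac12\Gamma(L)^2=\sup_u\big(P_{1,q}(u)-\tfrac12Eu^2\big).$$

Repeating a long piece of a suitable path, as in Proposition 2.1, shows that periodic $u$ suffice in this supremum. Moreover, $P_{1,q}$ is continuous in $L^2$ and is unchanged by adding constants. So there is an $f$ as in the statement with $P_{1,q}(f)$ arbitrarily close to $\Gamma(L)$. Theorem 3.1 completes the proof. ∎

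REMARK 3.1 *Take $q=e^\pi$, which is transcendental. By* (3.3)–(3.5)*, the explicit control*

$$u_n(s)=\operatorname{sign}\sum_{i=0}^{N-1}\cos\big(e^{(i+1/2)\pi}s\big),\qquad N=\Big\lfloor\frac{\log n}\pi\Big\rfloor,$$

*gains more than $83$ percent of the value of* (1.1) *for all large $n$.*
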